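\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\YF}{Y_{\mathrm F}}
\newcommand{\YG}{Y_{\mathrm G}}
\begin{document}

\title{A Sharp Comparison of Channels with Additive White Cauchy and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real additive white Cauchy noise (AWCN) channel with scale parameter $\lambda$ is compared with the additive white Gaussian noise (AWGN) channel of variance $\sigma^2$, when both are fed the same input. It is shown that the AWGN channel conveys at least as much mutual information for every input distribution and every blocklength if and only if $\sigma^2\le2\lambda^2$. At the threshold the two noises have equal Fisher information. The proof rests on a sharp lower bound: a signal of variance $v$ cannot be estimated in Cauchy noise with mean-square error below $v/\sqrt{1+v/\lambda^2}$. As a consequence, every sequence of codebooks of bounded rate has at least as large an error exponent on the AWGN channel of variance $2\lambda^2$ as on the AWCN channel. For a vector receiver with gains $\underline h$, independent branch noises and input power $P$, the supremum of the capacity over all gain vectors of a given norm is exactly $\frac12\log(1+\|\underline h\|^2P/(2\lambda^2))$, at every power. The Fisher information also gives the exact threshold for symmetric $\alpha$-stable noise with $\alpha<1$, but not for Student noise with seven degrees of freedom.
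\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the real discrete-time channel whose additive noise samples are independent centered Cauchy random variables with scale parameter $\lambda$, known as the additive white Cauchy noise (AWCN) channel. We ask which additive white Gaussian noise (AWGN) channels outperform it no matter what is transmitted.

Cauchy noise is a standard model of impulsive interference \cite{Nikias}, and it also arises in diffusion channels without drift \cite{Lee}. Pang and Zhang \cite{PZ} have shown that, under an average power constraint $P$, the AWCN capacity depends on $\gamma=P/\lambda^2$ much as the AWGN capacity depends on the signal-to-noise ratio (SNR). A capacity, however, describes only the best input. To know how far the analogy extends to a given constellation or codebook, one needs a comparison that holds input by input. Following \cite{KM}, a channel is called \emph{more capable} than another if its mutual information is at least as large for every input distribution.

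Several information-theoretic properties of Cauchy noise are known. In \cite{Verdu90}, the capacity per unit cost is found to be $1/(4\lambda^2)$. In \cite{Fahs}, the capacity under a logarithmic constraint is determined. In \cite{Verdu23,NO}, divergences between Cauchy distributions are evaluated. In \cite{LZ}, an information--estimation inequality for the Cauchy channel is used to prove the Bernoulli theorem. The closest work is \cite{PZ}, where the noise is written as a ratio of two Gaussian variables and a genie reveals the denominator. Combined with the concavity of mutual information in the SNR, that argument shows that an AWGN channel of variance $\sigma^2\le\lambda^2$ is more capable than the AWCN channel.

Another line of work bounds mutual information by Fisher information. The inequality in \cite{Efroimovich} implies that, for a Gaussian input, a smooth noise conveys no more information than Gaussian noise of the same Fisher information. It gives nothing for a discrete input. In \cite{Aras,Gorecki}, bounds that avoid the Fisher information of the input are obtained, but they do not compare two channels at a common input.

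We prove that the AWGN channel is more capable than the AWCN channel if and only if $\sigma^2\le2\lambda^2$. Thus the genie-aided comparison can be improved by a factor of two in power, and by no more. In fact, the Gaussian gain revealed by the genie can be replaced by the cosine of a uniform phase. No genie realizes this replacement, since the AWCN output cannot be simulated from either comparison channel. We instead determine the smallest possible mean-square error in Cauchy noise for a signal of given variance, and convert it into a statement about information by a formula from \cite{GSV}.

We then draw three consequences. First, while \cite{PZ} studies the robustness of decoders, we obtain a robustness property of codebooks: at bounded rate, an error exponent attained on the AWCN channel is retained on the AWGN channel of variance $2\lambda^2$, and this variance cannot be increased. Second, for a vector receiver with gains $\underline h$, the power gain is bounded in \cite{PZ} by $\|\underline h\|^2$. We lower this to $\|\underline h\|^2/2$ and show that, at every power, no better capacity bound in terms of $\|\underline h\|$ exists. Third, the method gives the exact threshold for a class of scale mixtures of Cauchy noise, including symmetric $\alpha$-stable noise with $\alpha<1$. An example shows that it does not extend to all scale mixtures of Gaussian noise.

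\section{Information Bounds}\label{sec:scalar}

Let $Z$ have density $f(z)=\lambda/(\pi(\lambda^2+z^2))$. Its characteristic function is $e^{-\lambda|t|}$ and its Fisher information is $\int (f')^2/f=1/(2\lambda^2)$. Let $G\sim\mathcal N(0,1)$, and let $\Theta$ be uniform on $[0,2\pi)$. These variables are independent of one another and of the real input $X$. We compare the outputs
\begin{align}
Y&=X+Z,\label{eq:awcn}\\
\YF&=(\Theta,\;X\cos\Theta+\lambda G),\label{eq:fading}\\
\YG&=X+\sqrt2\,\lambda G.\label{eq:awgn}
\end{align}
The second is that of a fading channel whose gain is known to the receiver. Boldface letters refer to $N$ memoryless uses of a channel. Logarithms are natural, and $\mmse(X|T)=\E[\Var(X|T)]$ is the minimum mean-square error in estimating $X$ from $T$.

We use four known facts. First, let $S_t=\sqrt t\,X+G'$, with $G'\sim\mathcal N(0,1)$ independent of everything else, and let $X$ take finitely many values. The derivative of $I(X;S_t)$ in $t$ equals $\frac12\mmse(X|S_t)$, which is nonincreasing \cite{GSV}. Hence $I(X;S_t)$ is concave in $t$ and, as also observed in \cite{GSV},
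\begin{equation}\label{eq:gsv}
H(X)=\frac12\int_0^\infty\mmse(X|S_t)\,dt.
\end{equation}
Second, if $X$ has variance $v$, linear estimation gives
\begin{equation}\label{eq:linear}
\mmse(X|S_t)\le\frac{v}{1+tv}.
\end{equation}
Third, mutual information is lower semicontinuous under weak convergence of the joint distribution \cite{PW}. Fourth, if $W=\pm1$ is equiprobable and $\eta=\E[W|T]$, the power series of the binary entropy gives
\begin{equation}\label{eq:bit}
I(W;T)=\sum_{j\ge1}\frac{\E[\eta^{2j}]}{2j(2j-1)}\in\Big[\tfrac12\E[\eta^2],\;\E[\eta^2]\Big].
\end{equation}

\subsection{Lower Bound on Estimation Error}

Let $X$ have mean $m$ and variance $v\in(0,\infty)$, and put $g(w)=\E[1/(w-X)]$ for $\mathrm{Im}\,w>0$. By the Nevanlinna representation (see \cite[Prop.~2.2]{Maassen}), there is a positive measure $\nu$ on $\mathbb R$ such that
\begin{equation}\label{eq:nev}
\frac1{g(w)}=w-m-\int\frac{\nu(dt)}{w-t},\qquad\nu(\mathbb R)=v.
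\end{equation}
Later sections need only the case where $X$ takes $n<\infty$ values, and there (\ref{eq:nev}) is elementary. The rational function $g$ decreases from $+\infty$ to $-\infty$ between consecutive poles. So its $n-1$ zeros $t_j$ are real and simple, and (\ref{eq:nev}) is a partial fraction expansion with $\nu(\{t_j\})=-1/g'(t_j)>0$. The total mass is read from the expansion $1/g(w)=w-m-v/w+O(w^{-2})$ at infinity.

Fix an output value $y$, and set $w=y+i\lambda$ and $A=\E[|w-X|^{-2}]$. The output density is $p(y)=\lambda A/\pi$. The posterior distribution of $X$ has density $|w-x|^{-2}/A$ relative to the prior. Therefore
\begin{equation*}
\E[\bar w-X\,|\,Y=y]=\frac{g(w)}A,\quad
\E\big[|\bar w-X|^2\,\big|\,Y=y\big]=\frac1A.
\end{equation*}
Since $\bar w-X$ and $X$ have the same conditional variance,
\begin{equation}\label{eq:postvar}
p(y)\Var(X|Y=y)=\frac\lambda\pi\left(1-\frac{|g(w)|^2}{A}\right).
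\end{equation}
Now $\mathrm{Im}\,g(w)=-\lambda A$, so $\mathrm{Im}(1/g(w))=\lambda A/|g(w)|^2$. Taking imaginary parts in (\ref{eq:nev}) yields
\begin{equation*}
\frac{A}{|g(w)|^2}=1+B(y),\qquad B(y)=\int\frac{\nu(dt)}{(y-t)^2+\lambda^2}.
\end{equation*}
Substituting into (\ref{eq:postvar}) and integrating, we obtain the exact formula
\begin{equation}\label{eq:exact}
\mmse(X|Y)=\frac\lambda\pi\int_{-\infty}^\infty\frac{B(y)}{1+B(y)}\,dy.
\end{equation}

The number $B(y)$ is the average of $v/((y-t)^2+\lambda^2)$ under the probability measure $\nu/v$. The function $b/(1+b)$ is strictly concave, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac{B(y)}{1+B(y)}\ge\int\frac{\nu(dt)}{(y-t)^2+\lambda^2+v}.
\end{equation}
The right side integrates over $y$ to $\pi v/\sqrt{\lambda^2+v}$. Equality holds for almost every $y$ exactly when $\nu$ is a point mass. By (\ref{eq:nev}), this happens exactly when $g$ is rational with two poles. We have proved the following.

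\begin{theorem}\label{thm:mmse}
Every real $X$ with finite variance $v$ satisfies
\begin{equation}\label{eq:mmse}
\mmse(X|X+Z)\ge\frac{v}{\sqrt{1+v/\lambda^2}},
\end{equation}
with equality if and only if $X$ takes at most two values.
\end{theorem}

For two equiprobable values, the equality is equivalent to the formula for the triangular divergence in \cite{NO}.

The right side of (\ref{eq:mmse}) has a Gaussian interpretation. For $a\ge0$ we have $\E[(1+a\cos^2\Theta)^{-1}]=(1+a)^{-1/2}$. Applying (\ref{eq:linear}) conditionally on $\Theta$ thus gives
\begin{equation}\label{eq:mmseorder}
\mmse(X|\YF)\le\frac{v}{\sqrt{1+v/\lambda^2}}\le\mmse(X|Y).
\end{equation}

\subsection{Upper Bounds on Mutual Information}

We next pass from estimation error to information. Consider two channels with real input and outputs $T_1$, $T_2$. Assume that each output is a continuous Euclidean-valued function of the input and an independent noise vector, as in (\ref{eq:awcn})--(\ref{eq:awgn}).

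\begin{lemma}\label{lem:order}
Each of the following statements implies the next.
\begin{itemize}
\item[(a)] $\mmse(X|T_1)\ge\mmse(X|T_2)$ for every finitely valued $X$.
\item[(b)] $I(X;T_1)\le I(X;T_2)$ for every finitely valued $X$.
\item[(c)] $I(\bm X;\bm T_1)\le I(\bm X;\bm T_2)$ for every $N$ and every random vector $\bm X\in\mathbb R^N$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Assume (a). Applying (\ref{eq:gsv}) to the posterior of $X$ given $T_j$ and averaging, we get
\begin{equation*}
H(X|T_j)=\frac12\int_0^\infty\mmse(X|T_j,S_t)\,dt,\quad j=1,2.
\end{equation*}
Now condition on $S_t$ first. This changes the distribution of $X$, but leaves both channels unchanged. By (a), the integrand for $j=1$ is at least that for $j=2$. This proves (b).

Assume (b), and first let $\bm X$ be finitely valued. We use the standard tensorization argument, replacing the first channel by the second in one coordinate at a time. Let $O_n$ be the output in coordinate $n$, and let $\bm O'$ collect the other outputs. Given $X_n$, the output $O_n$ is independent of $(\bm X,\bm O')$, so
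\begin{equation*}
I(\bm X;\bm O',O_n)=I(\bm X;\bm O')+I(X_n;O_n|\bm O').
\end{equation*}
By (b), applied to the conditional distribution of $X_n$ given $\bm O'$, the replacement does not decrease the last term.

Finally, let $\bm X$ have any distribution $\mu$, and write $I_j(\mu)=I(\bm X;\bm T_j)$. Let $\mu_k$ be the empirical distribution of $k$ independent samples from $\mu$. Almost surely $\mu_k\to\mu$ weakly, and then the joint input--output distributions also converge. Lower semicontinuity, Fatou's lemma, the finitely valued case and the concavity of $I_2$ give
\begin{equation*}
I_1(\mu)\le\liminf_k\E[I_1(\mu_k)]\le\liminf_k\E[I_2(\mu_k)]\le I_2(\mu).
\end{equation*}
This proves (c).
\end{IEEEproof}

By (\ref{eq:mmseorder}), the pair $(Y,\YF)$ satisfies (a). The pair $(\YF,\YG)$ satisfies (b), because $I(X;S_t)$ is concave in $t$ and $\E[\cos^2\Theta]=1/2$. This establishes our main inequality.

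\begin{theorem}\label{thm:main}
For every $N$ and every random vector $\bm X\in\mathbb R^N$,
\begin{equation}\label{eq:main}
I(\bm X;\bm Y)\le I(\bm X;\bm Y_{\mathrm F})\le I(\bm X;\bm Y_{\mathrm G}).
\end{equation}
\end{theorem}

\subsection{High-Power Regime}\label{subsec:high}

Under the constraint $\E[X^2]\le P$, the first inequality in (\ref{eq:main}) bounds the AWCN capacity by
\begin{equation}\label{eq:cap}
C\le\frac12\E\big[\log(1+\gamma\cos^2\Theta)\big]=\log\frac{1+\sqrt{1+\gamma}}2.
\end{equation}
(This scalar bound alone also follows from the divergence formula in \cite{NO}, with a Cauchy auxiliary output of scale $\sqrt{\lambda^2+P}$.) It lies below both upper bounds of \cite{PZ}, which are $\gamma/4$ and $\frac12\E[\log(1+\gamma V^2)]$ with $V\sim\mathcal N(0,1)$. For the former, use $\log(1+a)\le a$. For the latter, write $V=Q\cos\Theta$, where $Q^2$ is exponential with mean two and independent of $\Theta$. Then $\exp\E[\log Q^2]>1.12$, and convexity in $\log Q^2$ gives
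\begin{equation}\label{eq:versus}
\E[\log(1+\gamma V^2)]\ge\E[\log(1+1.12\,\gamma\cos^2\Theta)].
\end{equation}

High power also shows that the comparison cannot be reversed for any noise variance. The equiprobable antipodal input $X=\pm\sqrt P$ has (see \cite[Sec.~II-C]{PZ})
\begin{equation}\label{eq:antipodal}
I(X;Y)=\log\frac{2\sqrt{1+\gamma}}{1+\sqrt{1+\gamma}}.
\end{equation}
Hence $H(X|Y)=\log(1+(1+\gamma)^{-1/2})$ decays polynomially in $P$. On any AWGN channel the equivocation decays exponentially, by Fano's inequality. So the AWCN channel is never more capable than an AWGN channel.

\subsection{Low-Power Regime}\label{subsec:low}

As $P\to0$, the rate (\ref{eq:antipodal}) equals $P/(4\lambda^2)+O(P^2)$. If $\sigma^2>2\lambda^2$, it follows that for all small $P>0$,
\begin{equation}\label{eq:sharp}
I(X;Y)>\frac{P}{2\sigma^2}\ge\frac12\log\Big(1+\frac P{\sigma^2}\Big)\ge I(X;X+\sigma G).
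\end{equation}
If $\sigma^2\le2\lambda^2$, then $\YG$ can be generated from $X+\sigma G$ by adding noise, and Theorem~\ref{thm:main} applies. The threshold is therefore exact.

\begin{theorem}\label{thm:threshold}
The AWGN channel of variance $\sigma^2>0$ is more capable than the AWCN channel if and only if $\sigma^2\le2\lambda^2$.
\end{theorem}

The same input shows that the first inequality in (\ref{eq:main}) does not come from a genie. As $\gamma\to0$, the smallest probability of error in deciding the sign of $X$ is $\frac12-c\sqrt\gamma+o(\sqrt\gamma)$. The Cauchy distribution function gives $c=1/\pi$ for $Y$. For $\YF$, the Gaussian distribution function gives $c=\E|\cos\Theta|/\sqrt{2\pi}=\sqrt{2/\pi}/\pi$, which is smaller. So $Y$ supports a better hard decision than $\YF$, and cannot be simulated from it.

\subsection{Robustness of Codebooks}

Take any codebook in $\mathbb R^N$ with $M\ge2$ distinct, equiprobable codewords. Let $\varepsilon$ be its average error probability on the AWCN channel under any decoder. Let $\varepsilon_{\mathrm G}$ be that on the channel (\ref{eq:awgn}) under nearest-neighbor decoding, which is optimal there.

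A probability vector with largest entry $p^*$ has entropy at least $-\log p^*\ge1-p^*$. Hence $\varepsilon_{\mathrm G}\le H(\bm X|\bm Y_{\mathrm G})$. Theorem~\ref{thm:main} and Fano's inequality then give
\begin{equation}\label{eq:codes}
\varepsilon_{\mathrm G}\le H(\bm X|\bm Y)\le\varepsilon\log\frac{eM}{\varepsilon}.
\end{equation}
The right side is increasing in $\varepsilon\in(0,1]$.

Conversely, let $\sigma^2>2\lambda^2$. By (\ref{eq:sharp}), we can choose $P$ and a rate $R$ strictly between $\frac12\log(1+P/\sigma^2)$ and (\ref{eq:antipodal}). The random coding bound yields antipodal codebooks of rate $R$ whose error probability on the AWCN channel is exponentially small. By the strong converse, their error probability on the AWGN channel of variance $\sigma^2$ tends to one (see \cite{PW} for both results). We summarize as follows.

\begin{theorem}\label{thm:codes}
If a codebook has $M\le e^{NR}$ and $\varepsilon\le e^{-NE}$ with $E\ge0$, then
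\begin{equation*}
\varepsilon_{\mathrm G}\le(1+NR+NE)\,e^{-NE}.
\end{equation*}
For each $\sigma^2>2\lambda^2$, there are codebooks of fixed positive rate whose error probability decays exponentially on the AWCN channel and tends to one on the AWGN channel of variance $\sigma^2$.
\end{theorem}

The comparison of equivocations in (\ref{eq:codes}) uses the fact that the message determines the input. With a randomized encoder it fails for every $\sigma>0$. To see this, let $X\sim\mathcal N(0,1)$ and $t>0$, and let $W=\pm1$ satisfy $\E[W|X]=\sin tX$. Then $W$ is equiprobable. Given $X+\sigma G$, the input is Gaussian with variance $\tau=\sigma^2/(1+\sigma^2)$, so $|\E[W|X+\sigma G]|\le e^{-\tau t^2/2}$. For $\eta=\E[W|Y]$, on the other hand,
\begin{equation*}
\sqrt{\E[\eta^2]}\ge\E[W\sin tY]=e^{-\lambda t}\,\E[\sin^2tX].
\end{equation*}
By (\ref{eq:bit}), for all large $t$,
\begin{equation*}
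I(W;Y)\ge\tfrac18e^{-2\lambda t}(1-e^{-2t^2})^2>e^{-\tau t^2}\ge I(W;X+\sigma G).
\end{equation*}
In the terminology of \cite{KM}, no AWGN channel of positive variance is less noisy than the AWCN channel. Thus the order in Theorem~\ref{thm:threshold} cannot be strengthened to the less noisy order or to degradation, even at the cost of a constant.

\section{Discussion on Vector Case}

Now let a scalar input be received on $k$ branches,
\begin{equation}
\underline Y=\underline hX+\underline Z,
\end{equation}
where $\underline h\in\mathbb R^k$ is known and the $Z_i$ are independent Cauchy variables of scale $\lambda$. Write $C(\underline h)$ for the capacity under $\E[X^2]\le P$.

Apply Theorem~\ref{thm:main} to the vector $\underline hX$. Maximum ratio combining is sufficient in Gaussian noise, so every input satisfies
\begin{equation}\label{eq:vec}
I(X;\underline Y)\le I\big(X;\|\underline h\|X+\sqrt2\,\lambda G\big).
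\end{equation}
Similarly, with independent uniform phases $\Theta_i$,
\begin{align}
C(\underline h)&\le\frac12\E\Big[\log\Big(1+\gamma\sum_{i=1}^kh_i^2\cos^2\Theta_i\Big)\Big]\nonumber\\
&\le\frac12\log\Big(1+\frac{\gamma\|\underline h\|^2}2\Big).\label{eq:veccap}
\end{align}
The genie-aided bound of \cite{PZ} has independent Gaussian gains $V_i$ in place of $\cos\Theta_i$. It exceeds the first bound in (\ref{eq:veccap}) for all $\underline h\ne0$ and $\gamma>0$. This follows as in (\ref{eq:versus}), since $\log(1+\sum_ic_ie^{u_i})$ is jointly convex in the $u_i$ when all $c_i\ge0$.

Many weak branches attain (\ref{eq:vec}) in the limit. We use the classical locally optimum nonlinearity \cite{Kassam} on each branch before combining. After rescaling, take $\lambda=1$ and $\|\underline h\|=1$, and put
\begin{equation*}
T=2\sum_{i=1}^kh_i\psi(Y_i),\qquad\psi(y)=\frac{2y}{1+y^2}.
\end{equation*}
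The function $\psi$ and its first two derivatives are bounded. Also, $\E[\psi(Z)]=0$ and $\E[\psi'(Z)]=\E[\psi(Z)^2]=1/2$. With $h_{\max}=\max_i|h_i|$, Taylor's theorem gives
\begin{align*}
\E[T|X=x]&=x+O(h_{\max}x^2),\\
\Var(T|X=x)&=2+O(h_{\max}|x|).
\end{align*}
Given $X=x$, the summands of $T$ are independent and bounded by $2h_{\max}$. As $h_{\max}\to0$, Lindeberg's theorem shows that their sum converges in distribution to $\mathcal N(x,2)$. Hence $(X,T)$ converges in distribution to $(X,X+\sqrt2G)$. Data processing and lower semicontinuity give
\begin{equation*}
\liminf I(X;\underline Y)\ge I(X;X+\sqrt2G).
\end{equation*}
Together with (\ref{eq:vec}) this proves the first assertion below. The second follows from (\ref{eq:veccap}) and the choice $X\sim\mathcal N(0,P)$.

\begin{theorem}\label{thm:vector}
Let $c>0$. For every input distribution,
\begin{equation*}
\sup_{k,\ \|\underline h\|=c}I(X;\underline Y)=I\big(X;cX+\sqrt2\,\lambda G\big),
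\end{equation*}
and for every $P>0$,
\begin{equation*}
\sup_{k,\ \|\underline h\|=c}C(\underline h)=\frac12\log\Big(1+\frac{c^2P}{2\lambda^2}\Big).
\end{equation*}
Both suprema are approached whenever $h_{\max}\to0$.
\end{theorem}

\section{Discussion on Other Noise Distributions}

In this section $Y=X+Z$, where $Z$ has a general positive density $f$. We write $J=\int(f')^2/f$ for its Fisher information, and
\begin{equation*}
\chi^2(x)=\int\frac{(f(z-x)-f(z))^2}{f(z)}\,dz.
\end{equation*}

\subsection{A Sufficient Condition}

Suppose that for some $K>0$,
\begin{equation}\label{eq:chi}
\chi^2(x)\le Kx^2\quad\text{for all }x\in\mathbb R.
\end{equation}
Cauchy noise satisfies this with equality and $K=J$ \cite{NO}.

Let $X$ be finitely valued, with mean $m$ and variance $v>0$. Put $\hat X=\E[X|Y]$, and let $a(x)$ and $s(x)$ be the mean and standard deviation of $\hat X$ given $X=x$. Define
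\begin{equation*}
u=\Var(\hat X)=v-\mmse(X|Y)=\mathrm{Cov}(X,a(X)).
\end{equation*}
The Cauchy--Schwarz inequality gives the Hammersley--Chapman--Robbins bound $(a(x)-a(x'))^2\le\chi^2(x-x')\,s(x')^2$ \cite{CR}. Using it in both directions, we have
\begin{equation*}
|a(x)-a(x')|\le\sqrt K\,|x-x'|\min\{s(x),s(x')\}.
\end{equation*}
Let $X'$ be an independent copy of $X$. Let $D_r$ and $D_r'$ be the indicators of $s(X)>r$ and $s(X')>r$. Then
\begin{align*}
u&=\tfrac12\E[(X-X')(a(X)-a(X'))]\\
&\le\sqrt K\int_0^\infty\tfrac12\E[(X-X')^2D_rD_r']\,dr.
\end{align*}
The integrand equals
\begin{equation*}
\E[D_r]\,\E[(X-m)^2D_r]-\big(\E[(X-m)D_r]\big)^2\le v\,\E[D_r].
\end{equation*}
Therefore $u\le\sqrt K\,v\,\E[s(X)]$. Since $\Var(a(X))\ge u^2/v$, the law of total variance gives $\E[s(X)^2]\le u-u^2/v$. Combining the two bounds yields $u^2\le Kvu(v-u)$. Whether or not $u=0$, it follows that $u\le Kv(v-u)$, that is,
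\begin{equation}\label{eq:general}
\mmse(X|Y)\ge\frac v{1+Kv}.
\end{equation}
By (\ref{eq:linear}) and Lemma~\ref{lem:order}, condition (\ref{eq:chi}) makes the AWGN channel of variance $1/K$ more capable than $Y=X+Z$, at every blocklength.

\subsection{Scale Mixtures of Cauchy Noise}

Let $Z$ be Cauchy with a random scale $\Lambda>0$ satisfying $\E[\Lambda^{-2}]<\infty$, so that $f(z)=\E[\Lambda/(\pi(\Lambda^2+z^2))]$. We verify (\ref{eq:chi}) with $K=J$.

The density is continuously differentiable. The ratio $(1+z^2)/(\Lambda^2+z^2)$ lies between $1$ and $\Lambda^{-2}$, and $2\Lambda|z|\le\Lambda^2+z^2$. Hence
\begin{equation*}
\frac{|f'(z)|}{f(z)}\le\frac{\E[1/(\Lambda^2+z^2)]}{\E[\Lambda/(\Lambda^2+z^2)]}\le\frac{1+\E[\Lambda^{-2}]}{\E[\min\{\Lambda,\Lambda^{-1}\}]}=:L.
\end{equation*}
Thus $0<J<\infty$ and $|f(z-x)/f(z)-1|\le e^{L|x|}-1$. By dominated convergence,
\begin{equation}\label{eq:local}
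\lim_{x\to0}\chi^2(x)/x^2=J.
\end{equation}

As a function of $\xi=z^2$, the density is a Stieltjes function, being a positive mixture of the functions $1/(\xi+r)$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function \cite[Thms.~6.2 and 7.3]{SSV}. This means that
\begin{equation*}
\frac1{f(z)}=b_0+b_1z^2+\int_{(0,\infty)}\frac{z^2}{z^2+r^2}\,\kappa(dr)
\end{equation*}
for some $b_0,b_1\ge0$ and a positive measure $\kappa$. Since $z^2/(z^2+r^2)=\int_0^\infty(1-\cos tz)\,re^{-rt}dt$, there is a function $\omega\ge0$ with
\begin{equation}\label{eq:levy}
\frac1{f(z)}=b_0+b_1z^2+\int_0^\infty(1-\cos tz)\,\omega(t)\,dt.
\end{equation}

Let $q(t)=\int f(z)^2\cos tz\,dz$. Up to a positive factor, $q$ is the convolution of the characteristic function $\E[e^{-\Lambda|t|}]$ with itself, so $q\ge0$. Insert (\ref{eq:levy}) into the identity $1+\chi^2(x)=\int f(z)^2/f(z+x)\,dz$. Apply Tonelli's theorem, use that $f$ is even, and subtract the same identity at $x=0$. The result is
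\begin{equation*}
\chi^2(x)=b_1q(0)x^2+\int_0^\infty(1-\cos tx)\,q(t)\,\omega(t)\,dt.
\end{equation*}
For each positive integer $j$ we have $1-\cos\theta\le j^2(1-\cos(\theta/j))$. Hence $\chi^2(x)\le j^2\chi^2(x/j)$. Letting $j\to\infty$ and using (\ref{eq:local}), we conclude that $\chi^2(x)\le Jx^2$.

For the converse, let $X=\pm x$ be equiprobable. By (\ref{eq:bit}),
\begin{equation*}
I(X;Y)\ge\frac14\int\frac{(f(y-x)-f(y+x))^2}{f(y-x)+f(y+x)}\,dy.
\end{equation*}
Fatou's lemma gives $\liminf_{x\to0}I(X;Y)/x^2\ge J/2$, whereas $I(X;X+\sigma G)\le x^2/(2\sigma^2)$. This proves the following extension of Theorem~\ref{thm:threshold}.

\begin{theorem}\label{thm:mixture}
Let $Z$ be Cauchy with a random scale $\Lambda>0$, where $\E[\Lambda^{-2}]<\infty$. The AWGN channel of variance $\sigma^2>0$ is more capable than the channel $Y=X+Z$ if and only if $\sigma^2\le1/J$.
\end{theorem}

This covers symmetric $\alpha$-stable noise for $0<\alpha<1$. Indeed, let $\Lambda$ be the positive stable variable with $\E[e^{-t\Lambda}]=e^{-t^\alpha}$. Then $Z$ has characteristic function $e^{-|t|^\alpha}$, and $\E[\Lambda^{-2}]=\int_0^\infty te^{-t^\alpha}dt<\infty$.

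\subsection{A Counterexample}

One might expect Theorem~\ref{thm:mixture} to hold for all smooth scale mixtures of Gaussian noise. It does not. Take $f(z)\propto(1+z^2)^{-4}$, a scaled Student density with seven degrees of freedom. The score $\rho=f'/f=-8z/(1+z^2)$ and all its derivatives are bounded.

For equiprobable $X=\pm x$, we have $\E[X/x\,|\,Y=y]=\tanh\ell(y)$ with $\ell(y)=\frac12\log(f(y-x)/f(y+x))$. Uniformly in $y$, this function and the output density satisfy
\begin{align*}
\ell&=-x\rho-x^3\rho''/6+O(x^5),\\
p&=f\cdot\big(1+x^2(\rho'+\rho^2)/2+O(x^4)\big).
\end{align*}
By (\ref{eq:bit}), $I(X;Y)=\int p\,(\ell^2/2-\ell^4/4)\,dy+O(x^6)$. With $P=x^2$ and expectations taken under $f$, this becomes
\begin{equation*}
I(X;Y)=\frac{JP}2+\E\Big[\frac{\rho\rho''}6+\frac{\rho^2\rho'}4\Big]P^2+O(P^3).
\end{equation*}
Integration by parts gives $\E[\rho^2\rho']=-\E[\rho^4]/3$ and $\E[\rho\rho'']=\E[\rho^4]/3-\E[(\rho')^2]$. So the coefficient of $P^2$ is $-\E[(\rho')^2]/6-\E[\rho^4]/36$.

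The variable $\beta=1/(1+Z^2)$ has the $\mathrm{Beta}(7/2,1/2)$ distribution, whose first four moments are $7/8$, $63/80$, $231/320$ and $429/640$. Since $\rho^2=64\beta(1-\beta)$ and $\rho'=-8\beta(2\beta-1)$, we find $J=5.6$, $\E[(\rho')^2]=37.2$ and $\E[\rho^4]=57.6$, all exactly. Hence
\begin{align*}
I(X;Y)&=2.8P-7.80P^2+O(P^3),\\
\tfrac12\log(1+JP)&=2.8P-7.84P^2+O(P^3).
\end{align*}
At low power, antipodal signaling in this noise therefore exceeds even the capacity of the AWGN channel with the same Fisher information.

\section{Conclusion}

Whatever is transmitted, Cauchy noise of scale $\lambda$ destroys at least as much information about the input as Gaussian noise of variance $2\lambda^2$, and no larger variance has this property. In the notation of \cite{PZ}, the parameter $\gamma$ is never worth more than an AWGN SNR of $\gamma/2$. A single branch approaches this limit at low power, and many weak branches approach it at every power. The capacity for a given gain vector, and the threshold for symmetric $\alpha$-stable noise with $1<\alpha<2$, are not determined here.

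\end{document}
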